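# Data-driven Contracts without Commitment: Rent Can Outlast Privacy

Claude

*Autonomous unpublished manuscript*

Abstract— **A principal repeatedly offers an agent the value of his output less a fee. The agent's type and effort are hidden, but his outputs reveal the type over time. It is known that a principal who commits to a statistical test can then eliminate the average rent. We study the same game without commitment. For two types, and data that the agent does not gain from distorting, we characterize all perfect Bayesian equilibria at every finite horizon, under a tie-breaking convention. As the horizon grows, the efficient agent keeps the fraction $c/(c+I)$ of his full rent, where $I$ is the divergence between the two output distributions and $c>0$ solves an explicit equation. Thus no finite amount of information per period eliminates the rent, even when the principal learns the type exponentially fast. When the agent does distort the data and divergences are bounded, the principal's loss remains linear in the horizon in every stationary equilibrium. Finally, in the discounted Gaussian game with finitely many types and patient players, the data are worthless to her in every Markov equilibrium satisfying a fee floor.**

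## I. Introduction

Operators of smart infrastructure often pay users for effort that they cannot observe and whose cost they do not know. Two examples are crowdsensing [3], where a sensor knows how costly an accurate measurement is, and demand response [4], where a customer knows how uncomfortable a load reduction is. Verifying such information is expensive, whereas output data accumulate for free. It is therefore important to know whether data can replace verification.

Venkitasubramaniam and Gupta [1] gave a positive answer. In their model a more efficient agent produces noisier output and cannot conceal this. The principal tests the variance during a short initial phase and then charges the agent his entire surplus, so that the average rent vanishes. The approach was extended to colluding agents in [2]. These analyses fix the principal's strategy in advance. In the game itself, however, she issues a new contract in every period. We ask what the data are worth when each contract must be optimal at the time it is issued.

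Without data, this is the setting of the ratchet effect [5], [8]. Hart and Tirole [6] and Schmidt [7] showed that the uninformed party charges the lowest price until a bounded number of periods remain; see also [9], [10]. There, the agent keeps his rent because his type stays unknown. The same holds in the stopping game of [14], where a patient agent can jam the signal completely. The closest results with unavoidable learning are those of Wiseman [12] and Hu [13]. They consider a player who imitates a commitment type against short-lived opponents, and give lower bounds on his payoff that are informative when the exogenous signals are sufficiently noisy.

We consider two long-lived strategic players and data of arbitrary accuracy, and find that learning the type is not enough. An agent whose fee is raised can refuse to work. A refusal produces no data, and it is what an inefficient agent would do. With $n$ periods left, this threat deters the principal as long as her doubt about the type exceeds roughly $e^{-cn}$. Geometric thresholds of this kind go back to Kreps and Wilson [11], but here $c$ itself depends on the data. After $k$ outputs her doubt is roughly $e^{-Ik}$. Over a horizon $K$, the two quantities meet only at $k=Kc/(c+I)$. We prove this exact law for two types when distorting effort does not pay. We obtain weaker forms, under equilibrium refinements, when it does.

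Section II states the model. Section III characterizes the equilibria, and Section IV derives the limiting rent. Section V allows the agent to distort the data, and Section VI treats the discounted game with many types. Section VII concludes.

## II. Mathematical Formulation

Both players are risk neutral.

**Principal** As in [1], contracts have the form $w(x)=x-d$. We call $d\in\mathbb R$ the *fee*. The principal earns $d$ if the contract is accepted and $0$ otherwise.

**Agent** The agent has a fixed private type $\theta$. If he accepts, he chooses a hidden effort $a$ from a compact set $\mathcal A\subset\mathbb R^+$ and expects to earn $g_\theta(a)-d$. Here $g_\theta$ is expected output less cost. It is continuous, with a unique maximizer $a_\theta$ and maximum $s_\theta>0$. The public data for the period have density $f_{\theta,a}$. A rejection yields no payoff and no data. Our main example is the *Gaussian model* of [1]:
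$$g_\theta(a)=a-\frac{a^2}{2\theta},\qquad X=a+Q(\theta)N,\qquad N\sim\mathcal N(0,\sigma^2),\tag{1}$$
with $Q$ positive and strictly increasing.

Until Section VI there are two types, $L$ and $H$. Type $L$ has prior probability $p\in(0,1)$, and $\Delta=s_H-s_L>0$. We assume $f_{H,a}>0$ and write
$$f_H=f_{H,a_H},\qquad f_L=f_{L,a_L},\qquad \Lambda=f_L/f_H,\qquad f_q=\int f_{H,a}\,q(da).$$
Expectations of $\Lambda$ are taken under $f_H$, so $\mathbb E\Lambda=1$. Let $\Pi_k=\Lambda_1\cdots\Lambda_k$ be a product of independent copies, with $\Pi_0=1$.

**Game Formulation** In each of $K$ periods:

1) The principal posts a fee.
2) The agent publicly accepts or rejects it.
3) If he accepts, he chooses an effort and the data are observed.

Each player maximizes the expected sum of his or her payoffs. We write $U_P$ for the principal's expected payoff per period. If she knew the type, she would obtain $\mathbb E(s_\theta)$.

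An *equilibrium* is a perfect Bayesian equilibrium. Strategies may be randomized, depend on the public history (and the agent's type), and are optimal after every history. The principal's belief is not changed by her own fee, and follows Bayes' rule whenever possible. In line with the weak participation constraint of [1], type $L$ accepts when indifferent.

We describe a history by the number $n$ of periods left and the *odds* $z=\Pr(L)/\Pr(H)$. For $z<\infty$, the *loss* at a history is the principal's expected remaining shortfall from her complete-information revenue, divided by $\Pr(H)$. Thus a shortfall against $H$ has weight $1$, and a shortfall against $L$ has weight $z$.

## III. Equilibrium Contract

Set $J_0=0$, $\kappa_0=0$ and $z_0=\infty$. For $n\ge1$ define
$$\kappa_n=\kappa_{n-1}+s_L+\frac{s_H}{z_{n-1}},\qquad P_n(z)=\Delta+\mathbb EJ_{n-1}(z\Lambda),\qquad J_n(z)=\min\{\kappa_nz,\,P_n(z)\},\tag{2}$$
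and let $z_n$ solve $P_n(z)=\kappa_nz$. We will see that $P_n(z)$ is the loss from posting $s_L$, and $\kappa_nz$ is the loss from screening with the fee $s_H$.

By induction, $J_n$ and $P_n$ are bounded, continuous and concave, and $P_n(0)=\Delta$. Hence $P_n(z)/z$ decreases strictly from $\infty$ to $0$, and $z_n$ is well defined. Since $P_n(z)\le\Delta+\kappa_{n-1}z$,
$$\frac{\Delta}{z_n}\ge s_L+\frac{s_H}{z_{n-1}},\qquad\text{so}\qquad z_n\le e^{-c_0}z_{n-1},\quad c_0=\log\frac{s_H}{\Delta}>0.\tag{3}$$
This bound holds however informative the data are.

The corresponding rent of type $H$ is the nondecreasing function given by $R_0=0$ and
$$R_n(z)=\mathbf 1\{z\ge z_n\}\big(\Delta+\mathbb ER_{n-1}(z\Lambda)\big).\tag{4}$$
We call the data *tamper-resistant* if, for all $n$, all $z>0$ and all $a\ne a_H$,
$$\int(f_{H,a}-f_H)\,R_n(z\Lambda)<s_H-g_H(a).\tag{5}$$

*Lemma 1:* The data are tamper-resistant in each of the following cases.

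(a) Among the efforts of $H$, the effort $a_H$ makes $\Lambda(X)$ stochastically largest. This includes data that effort does not affect.

(b) The model is Gaussian and $\max\mathcal A\le\theta_L$, with any $\sigma>0$.

(c) The model is Gaussian, $\mathcal A$ is finite, and $\sigma$ is sufficiently large.

*Proof:* See the Appendix. □

*Theorem 1:* Suppose there are two types and the data are tamper-resistant. An equilibrium exists for every $K$. In every equilibrium, at a history with $n\ge1$ periods left and odds $z\in(0,\infty)$, the loss is $J_n(z)$, and:

- If $z>z_n$, the principal posts $s_L$. Both types accept and exert their efficient efforts.
- If $z<z_n$, she posts $s_H$ in this and every later period.
- If $z=z_n$, she chooses between these two courses, possibly at random.

*Proof:* Type $H$ accepts a fee above $s_L$ only if a rejection would leave the odds at most $z_{n-1}$. This fixes the cost of screening, and backward induction does the rest. Details are in the Appendix. □

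No Markov assumption is made in Theorem 1.

## IV. Rent after Learning

Let $I=D(f_H\|f_L)\in[0,\infty]$ be the Kullback–Leibler divergence. Let $T$ be the number of periods in which the fee is $s_L$, given that the type is $H$. The total rent of this type is $\Delta\,\mathbb ET$. The following is our main result.

*Theorem 2:* Suppose there are two types and the data are tamper-resistant. If $I<\infty$, the equation
$$(e^c-1)\exp\left(\sum_{k=1}^\infty\frac1k\,\mathbb E\min\{1,e^{-ck}\Pi_k\}\right)=\frac{s_H}{\Delta}\tag{6}$$
has a unique positive solution, and $\log(s_H/\Delta)\le c\le\log(1+s_H/\Delta)$. Put $\alpha=c/(c+I)$, and put $\alpha=0$ if $I=\infty$. Along every sequence of equilibria with $K\to\infty$, we have $T/K\to\alpha$ in probability, the rent of $H$ per period tends to $\alpha\Delta$, and
$$\lim_{K\to\infty}U_P=\mathbb E(s_\theta)-(1-p)\,\alpha\Delta.\tag{7}$$
In particular, the average rent vanishes if and only if $I=\infty$.

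*Proof:* We express $1/z_n$ as a maximum, over stopping times, of positive affine functions of its earlier values. The growth rate of this recursion is determined by a ladder time of the log-likelihood random walk. Details are in the Appendix. □

For uninformative data, $\alpha=1$, in agreement with [6]. When $0<I<\infty$, the principal's doubt at time $T$ is $\exp(-\alpha IK+o(K))$. The agent thus loses his privacy early and still collects full rent for a fixed fraction of the horizon.

For example, take (1) with $\theta\in\{1,2\}$, $Q(\theta)=\theta$ and $\mathcal A=[0,1]$. Then $s_H/\Delta=3$ and $I=(3-\log4)/2$. For every $\sigma$ and every prior, the agent keeps between 57% and 64% of his full rent.

The result also separates data from verification. In case (a) of Lemma 1, add an independent audit that exposes $H$ with probability $\varepsilon$ per period of work and never accuses $L$. Case (a) still applies, and an exposure sets the odds to zero. The *total* rent is then at most $\Delta/\varepsilon$. A rare conclusive audit therefore achieves what no data of finite divergence can.

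## V. Rent under Tampering

We now drop (5). Type $H$ may distort or randomize his effort to slow the principal's learning. We call an equilibrium *stationary* if it has the following two properties, which adapt the stationarity used in the Coase conjecture literature [15].

- (S1) At a given history, all fees that both types surely accept lead to the same continuation play. So do all fees that both types surely reject.
- (S2) For each $n$ and each $d>s_L$ there is a cutoff $\zeta_n(d)\in[0,\infty]$ such that, at any history with $n$ periods left and odds $z\in(0,\infty)$, type $H$ rejects $d$ with probability $\min\{1,z/\zeta_n(d)\}$.

Under (S2), a rejection moves the odds to $\max\{z,\zeta_n(d)\}$. Define
$$\bar I=\sup_aD(f_{H,a}\|f_L),\qquad c_*=\max_{m\ge1}\frac1m\log\frac{m\,s_H}{(m+1)\Delta}>0.$$

*Theorem 3:* Suppose there are two types and $\bar I<\infty$. Along every sequence of stationary equilibria,
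$$\limsup_{K\to\infty}U_P\le\mathbb E(s_\theta)-(1-p)\,\Delta\,\frac{c_*}{c_*+\bar I}.\tag{8}$$
In the Gaussian model, for any compact $\mathcal A$ and any $\sigma>0$, we have $\bar I<\infty$ and stationary equilibria exist for all $K$. They can be chosen so that (8) holds with $c_0$ in place of $c_*$.

*Proof:* The loss need no longer be concave in the odds. We bound it above and below by two lines of equal slope, and this forces the cutoffs to fall geometrically. Details are in the Appendix. □

Thus the full extraction in [1, Theorem 2] is not attained by stationary equilibria for any parameter values of the two-type Gaussian model.

## VI. Discounted Contract

Consider the Gaussian model with types $\theta_1<\dots<\theta_M$, all of positive prior probability, and surpluses $0<s_1<\dots<s_M$. The horizon is infinite and both players have discount factor $\delta$. We call an equilibrium *regular* if:

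- (R1) The principal's continuation value depends only on her belief.
- (R2) The support of her belief never grows, and she never posts a fee below the smallest surplus in that support.

Type 1 accepts when indifferent. The fee floor in (R2) is an assumption, whereas in the finite-horizon results we derive it. Related refinements select the no-learning outcome in repeated sales without data [10].

*Theorem 4:* There is $\delta_0<1$, independent of the prior, such that for $\delta\in[\delta_0,1)$ a regular equilibrium exists. In every regular equilibrium, the fee is $s_1$ in every period and every type accepts it.

*Proof:* We examine the most favorable belief that an informative rejection can produce, and show that it makes rejection too attractive. Details are in the Appendix. □

In these equilibria efforts are efficient and the principal's belief converges to the truth, yet she never raises the fee.

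## VII. Concluding Remarks

For the contracts $x-d$ of [1], the elimination of rent through data depends on commitment. With two types and tamper-resistant data, a principal who cannot commit leaves the agent exactly the share $c/(c+I)$ of his rent in the limit.

Some questions remain open. Theorem 3 bounds the principal's loss, but does not say how it divides among rent, tampering costs and rejected contracts. We also have not treated the finite-horizon game with more than two types, or nonlinear contracts.

## Appendix

### Proof of Lemma 1

In case (a), the left side of (5) is nonpositive because $R_n$ is nondecreasing.

In case (b), both efficient efforts equal $\bar a=\max\mathcal A$, and $\Lambda$ is a decreasing function of $|x-\bar a|$. The variable $|X-\bar a|$ is stochastically smallest at the effort $\bar a$, so (a) applies.

For (c), note that $R_n(z)=\Delta\,\mathbb E\tau(z)$, where $\tau(z)=\min\{k\ge0:z\Pi_k<z_{n-k}\}$. Let $t\ge0$. By (3), the event $\tau(e^tz)-\tau(z)>j$ requires the product of the $j$ likelihood ratios following $\tau(z)$ to exceed $e^{c_0j-t}$. By Markov's inequality, this has probability at most $\min\{1,e^{t-c_0j}\}$. Summing over $j\ge0$ gives
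$$0\le R_n(e^tz)-R_n(z)\le\Delta\,(1+s_H/s_L+t/c_0).$$
Hence the left side of (5) is at most
$$\Delta\int|f_{H,a}-f_H|\,\big(1+s_H/s_L+|\log\Lambda|/c_0\big),$$
uniformly in $n$ and $z$. After the substitution $x=\sigma y$, dominated convergence shows that this tends to $0$ as $\sigma\to\infty$. The right side of (5) takes finitely many positive values, none of which depends on $\sigma$. □

### Proof of Theorem 1

We prove the characterization by induction on $n$, together with the following statements.

1) No fee below $s_L$ is posted, and the payoff of $L$ is zero.
2) At odds $0$, the fee is $s_H$, and both the loss and the payoff of $H$ are zero.
3) At odds $\infty$, the principal earns $ns_L$, and $H$ earns at least $\Delta$ if $n\ge1$.
4) At odds $z\in(0,\infty)$, the payoff of $H$ lies in $[R_n(z-),R_n(z)]$.

Assume all of this for $n-1$. Then $L$ accepts exactly when $d\le s_L$, and exerts $a_L$.

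*Degenerate odds.* At odds $0$, any response that $H$ uses with positive probability keeps the odds at $0$ and gives him continuation payoff zero. Every continuation payoff is nonnegative. So he surely accepts $d<s_H$ and surely rejects $d>s_H$. The principal's optimality then requires that she post $s_H$ and that he accept. At odds $\infty$ she faces only $L$ and posts $s_L$, which $H$ can accept. This proves 2) and 3). From now on let $0<z<\infty$.

*Fees $d\le s_L$.* If $H$ rejected with positive probability, rejection would reveal him and yield $0<s_H-d$. So both types accept.

Let $q$ be the effort distribution of $H$, and let $v(x)$ be his continuation payoff after data $x$, when the odds are $zf_L/f_q$. Put $v^*=R_{n-1}(z\Lambda)$. By 2), 4) and monotonicity, $v\le v^*$ where $f_q>f_H$, and $v\ge v^*$ where $f_q<f_H$. Since $q$ is at least as good for him as $a_H$,
$$s_H-\int g_H\,dq\le\int(f_q-f_H)\,v\le\int(f_q-f_H)\,v^*.$$
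By (5), $q$ is concentrated on $a_H$. The loss is therefore $P_n(z)+(1+z)(s_L-d)$.

*Fees $d>s_L$.* Suppose $H$ rejects with probability $r$. Rejection leads to odds $z'=z/r$ and some loss $J'$. If $r<1$, acceptance reveals him. The loss is
$$(1-r)(s_H-d)+s_Lz+r(s_H+J'),\tag{9}$$
where the last term is zero if $r=0$.

If $r=1$, (9) equals $s_H+s_Lz+J_{n-1}(z)$. This exceeds $P_n(z)$ by Jensen's inequality.

If $r<1$, then $0\le s_H-d<\Delta$, and rejection gives $H$ at most $s_H-d$. By 3) and 4), $z'\le z_{n-1}$. So (9) equals
$$(1-r)(s_H-d)+z\left(s_L+\frac{s_H}{z'}+\kappa_{n-1}\right)\ge\kappa_nz,$$
with equality only if $d=s_H$ and $z'=z_{n-1}$.

Conversely, let $z<z_{n-1}$ and $s_L<d<s_H$. If $z'<z_{n-1}$, then $r>0$ and rejection yields $0<s_H-d$, which is impossible. Hence $r<1$ and $z'=z_{n-1}$, and the loss tends to $\kappa_nz$ as $d\uparrow s_H$.

*The principal's choice.* Since $z_n<z_{n-1}$, the infimum of the loss over all fees is $J_n(z)$, and in equilibrium it must be attained. She therefore posts $s_L$ if $z>z_n$, posts $s_H$ if $z<z_n$, and posts one of the two if $z=z_n$. After $s_H$, type $H$ accepts with positive probability and so earns zero. Thus $s_L$ is never posted afterwards. Statements 1) and 4) follow, using (4).

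*Existence.* Efforts are always efficient, and $L$ accepts exactly the fees $d\le s_L$. Any response of probability zero sends the odds to $0$, where they remain. At odds $0$ the fee is $s_H$, and $H$ accepts exactly the fees $d\le s_H$.

At positive odds, $H$ accepts $d\le s_L$, rejects $d>s_H$, and rejects $d\in(s_L,s_H]$ with probability $\min\{1,z/z_{n-1}\}$. The principal posts $s_L$ if $z\ge z_n$ and $s_H$ otherwise, with one exception. If the rejection of a fee $d$ has just raised the odds to $z_n$, she is indifferent, and she posts $s_L$ with probability $(s_H-d)/R_n(z_n)<1$. This makes $H$ indifferent whenever he randomizes. Condition (5) and the computations above verify the remaining incentives. □

### Proof of Theorem 2

*Step 1: Growth of the thresholds.* Stopping times below are for the sequence $(\Lambda_k)$ and are at least $1$. Dynamic programming applied to (2) gives
$$P_n(z)=\min_{\tau\le n}\big\{\Delta\,\mathbb E\tau+z\,\mathbb E[\Pi_\tau\kappa_{n-\tau}]\big\}.$$
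Put $w_n=s_L+s_H/z_n$, so that $\kappa_n-\kappa_{n-\tau}=\sum_{j=1}^\tau w_{n-j}$. We have $\mathbb E\Pi_\tau=1$, and $z_n$ is the least $z$ with $P_n(z)\le\kappa_nz$. Therefore $w_0=s_L$ and
$$w_n=s_L+\frac{s_H}{\Delta}\max_{\tau\le n}\frac{\mathbb E\big[\Pi_\tau\sum_{j=1}^\tau w_{n-j}\big]}{\mathbb E\tau}.\tag{10}$$

For $\rho>1$ define
$$G(\rho)=\sup_{\tau\text{ bounded}}\frac{\mathbb E\big[\Pi_\tau\sum_{j=1}^\tau\rho^{-j}\big]}{\mathbb E\tau}.$$
Then $1/\rho\le G(\rho)\le1/(\rho-1)$. The function $G$ is convex, hence continuous. It is strictly decreasing because $\rho G(\rho)$ is nonincreasing. So $G(e^c)=\Delta/s_H$ has a unique solution, and $s_H/\Delta\le e^c\le1+s_H/\Delta$.

If $\rho>e^c$, then $\beta=s_HG(\rho)/\Delta<1$, and induction in (10) gives $w_n\le s_L\rho^n/(1-\beta)$. If $1<\rho<e^c$, choose $\tau$, bounded by some $m$, whose ratio in the definition of $G(\rho)$ is at least $\Delta/s_H$. Induction in (10) gives $w_n\ge\rho^n\min_{j<m}w_j\rho^{-j}$. Hence
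$$\log z_n=-cn+o(n).\tag{11}$$

*Step 2: The equation for $c$.* Let $I<\infty$, so that $\Lambda>0$ almost surely. Fix $\rho>1$ and put $Y_k=\rho^{-k}\Pi_k$. The sum $\sum_kY_k$ has mean $\rho/(\rho-1)$, so for every finite stopping time
$$1-\mathbb EY_\tau=(1-1/\rho)\,\mathbb E\sum_{k<\tau}Y_k.$$
It follows that $\gamma:=\rho G(\rho)$ is the supremum of $\mathbb E\sum_{k<\tau}Y_k/\mathbb E\tau$ over bounded $\tau$. This is an index in the sense of Gittins [16], and we evaluate it by the usual argument. Let
$$\phi(y)=\sup_{\tau\text{ bounded}}\mathbb E\sum_{k<\tau}(yY_k-\gamma).$$
Stopping times whose ratio approaches $\gamma\ge1$ have bounded means, so $\phi(1)=0$. Since $Y_0=1$, $\phi$ is strictly increasing. It satisfies the Bellman equation $\phi(y)=y-\gamma+\mathbb E[\phi(yY_1)^+]$.

Let $\nu=\min\{k\ge1:Y_k\le1\}$. Iterating the Bellman equation gives
$$0=\mathbb E\sum_{k<\nu\wedge m}(Y_k-\gamma)+\mathbb E[\phi(Y_m);\,\nu>m].$$
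The last term lies between $0$ and $\rho^{1-m}/(\rho-1)$. Letting $m\to\infty$, we find that $\mathbb E\nu<\infty$ and
$$(\rho-1)G(\rho)=\frac{1-\mathbb EY_\nu}{\mathbb E\nu}.$$

The time $\nu$ is the first weak ascending ladder time of the random walk $S_k=-\log Y_k$. The Spitzer–Baxter identity [18, Ch. XVIII] states that, for $0\le t<1$ and $\lambda\ge0$,
$$1-\mathbb E[t^\nu e^{-\lambda S_\nu}]=\exp\Big(-\sum_{k\ge1}\frac{t^k}{k}\,\mathbb E[e^{-\lambda S_k};\,S_k\ge0]\Big).$$
Let $t\uparrow1$ with $\lambda=1$, and again with $\lambda=0$ after dividing by $1-t$. This gives
$$1-\mathbb EY_\nu=\exp\Big(-\sum_k\tfrac1k\,\mathbb E[Y_k;\,Y_k\le1]\Big),\qquad \mathbb E\nu=\exp\Big(\sum_k\tfrac1k\Pr\{Y_k>1\}\Big).$$
Thus $1/G(e^c)$ is the left side of (6). A series of the same form occurs in sequential testing [17].

*Step 3: Payoffs.* Let $z=p/(1-p)$. By Theorem 1, $T$ lies between the first $k$ with $z\Pi_k\le z_{K-k}$ and the first $k$ with $z\Pi_k<z_{K-k}$. The strong law gives $k^{-1}\log\Pi_k\to-I$. This also holds for $I=\infty$, since $(\log\Lambda)^+$ is integrable. By (11), both bounds on $T$, divided by $K$, tend to $\alpha$ almost surely. Hence $\mathbb ET/K\to\alpha$.

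Iterating (2) up to time $T$ gives
$$J_K(z)=\Delta\,\mathbb ET+\mathbb EJ_{K-T}(z\Pi_T).$$
The last term is at most $\sup_{n\ge1}\kappa_nz_n$. By (3), $\kappa_n\le\Delta\sum_{j=1}^n1/z_j\le\Delta s_H/(s_Lz_n)$, so this supremum is finite. Since $U_P=\mathbb E(s_\theta)-(1-p)J_K(z)/K$, we obtain (7). □

### Proof of Theorem 3

Statements 1)–3) in the proof of Theorem 1 hold by the same induction. The only change is that fees below $s_L$ are now excluded by (S1), because both types accept every $d\le s_L$. Formula (9) remains valid.

If $d$ is surely rejected at every history with $n$ periods left and odds in $(0,\infty)$, we take $\zeta_n(d)=0$. Put
$$\zeta_n=\sup_{d>s_L}\zeta_n(d),\qquad b_n=\sum_{j=1}^n\Big(s_L+\frac{s_H}{\zeta_j}\Big)\in[0,\infty].$$

*Step 1: At every history with $0<z<\infty$, the loss is at most $\Delta+b_nz$.* We use induction on $n$. After a fee $d>s_L$ we have $r\le z/\zeta_n(d)$ and $rJ'\le r\Delta+b_{n-1}z$. So (9) is at most $\Delta+z\,(s_L+s_H/\zeta_n(d)+b_{n-1})$. Take the infimum over $d$.

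*Step 2: If in addition the payoff of $H$ is below $\Delta$, the loss is at least $b_nz$.* Some fee $d$ that is optimal for the principal leaves $H$ less than $\Delta$. Necessarily $d>s_L$, and his payoff $R'$ after rejecting it is below $\Delta$.

We claim that $z'\le\zeta_n$. If $r<1$, then $z'=\zeta_n(d)$. If $r=1$, then $z'=z$; choose $d'\in(s_L,s_H-R')$. Were $d'$ surely rejected, (S1) would give $H$ the payoff $R'<s_H-d'$, and he would prefer to accept. So $\zeta_n(d')>z$, which proves the claim.

Thus $r\ge z/\zeta_n$. If $n\ge2$, then $z'<\infty$ by 3), and induction gives $rJ'\ge b_{n-1}z$. For $n=1$ this inequality is trivial. Substituting in (9) proves Step 2.

*Step 3: The cutoffs fall geometrically.* Let $m$ attain the maximum defining $c_*$, and let $n\ge m$. Any positive cutoff $y=\zeta_{n+1}(d)$ equals the odds at a history with $n$ periods left at which $H$ earns at most $s_H-d<\Delta$. In particular $y<\infty$.

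At that history the principal could post $s_L$ for $m$ periods. This costs $\Delta$ per period, and the odds form a martingale under $H$. Steps 1 and 2 give
$$b_ny\le(m+1)\Delta+b_{n-m}y.$$
Here $b_n<\infty$, since the loss is finite. Consequently, if $\zeta_{n+1}>0$,
$$\zeta_{n+1}\sum_{j=n-m+1}^n\Big(s_L+\frac{s_H}{\zeta_j}\Big)\le(m+1)\Delta.$$
It follows that $\zeta_{n+1}\le(m+1)\Delta/(ms_L)$ and $\zeta_{n+1}\le e^{-c_*m}\max_{n-m<j\le n}\zeta_j$. By induction, $\zeta_n\le Ce^{-c_*n}$ for all $n>m$, where $C$ depends only on $s_L$ and $s_H$.

*Step 4: The loss.* Condition on type $H$, and let $Z_k$ be the odds after $k$ periods. Let $\tau$ be the first $k$ for which $Z_k<\zeta_{K-k}$ or $k=K-m$. Before $\tau$ no fee above $s_L$ is accepted. No type ever accepts a fee above his surplus. So the initial loss is at least $\Delta\,\mathbb E\tau$.

Before $\tau$ the odds change only through data. By convexity, $D(f_q\|f_L)\le\bar I$ for every $q$. Hence
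$$\mathbb E[\log Z_0-\log Z_\tau]\le\bar I\,\mathbb E\tau.$$
In either stopping case, Step 3 gives, for a constant $C'$,
$$-\log Z_\tau\ge c_*(K-\tau)-C'-\log(1+Z_\tau).$$
Also $\mathbb E\log(1+Z_\tau)\le\mathbb EZ_\tau\le Z_0$. Therefore $(c_*+\bar I)\,\mathbb E\tau\ge c_*K-O(1)$, which proves (8).

*Step 5: Existence in the Gaussian model.* Compactness of $\mathcal A$ gives $\bar I<\infty$. Give the set of effort distributions its weak topology.

We first note that, for bounded Borel $\psi$, the integral $\int f_{H,a}\,\psi(zf_L/f_q)$ is continuous in $(a,z,q)$ for $z\in(0,\infty)$. Indeed, $\ell=\log(zf_L/f_q)$ is analytic in $x$, and it is nonconstant because the variances differ. It depends continuously on $(z,q)$ in $C^1$ on compact sets. Outside a set of arbitrarily small probability, the line is covered by finitely many compact intervals on which $\ell'\ne0$. A change of variables on each interval shows that the law of $\ell(X)$ is continuous in total variation.

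We now construct new thresholds $z_n$, with $\kappa_n$ defined from them as in (2). We also construct *default* continuations, whose rent $R_n$ and loss $J_n$ are bounded and Borel, with $0\le J_n(z)\le\kappa_nz$. We start from $R_0=J_0=0$ and $z_0=\infty$. The default continuation is always played after data are observed. Let
$$P_n(z,q)=\Delta+\int f_q\,J_{n-1}(zf_L/f_q),$$
and let $\Gamma_n(z)$ be the set of $q$ supported on the maximizers of
$$a\mapsto g_H(a)+\int f_{H,a}\,R_{n-1}(zf_L/f_q).$$
By continuity and the Kakutani–Fan–Glicksberg theorem [19, Ch. 17], $\Gamma_n$ has nonempty values and a closed graph.

A *plan* is a vector $\mathbf q\in\prod_{j=1}^n\Gamma_j(z)$. It prescribes the effort $q_j$ if the next acceptance by both types occurs with $j$ periods left. The least loss from waiting and then posting $s_L$ is
$$F_n(z,\mathbf q)=\min_{1\le j\le n}\big\{(n-j)(s_H+s_Lz)+P_j(z,q_j)\big\},$$
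with $F_0=\infty$. In the *default plan*, each $q_j$ is a Borel selection minimizing $P_j(z,\cdot)$ over $\Gamma_j(z)$ [19, Ch. 18].

The function $F_n$ is continuous, bounded and at least $\Delta$. Suppose every plan at some $y>0$ has $F_n>\kappa_ny$, as is the case for small $y$. Choose $y'>\sup F_n/\kappa_n$. Apply the same fixed point theorem to the best replies for $q_1,\dots,q_n$, together with the map that projects $z+F_n(z,\mathbf q)-\kappa_nz$ onto $[y,y']$. No fixed point has $z$ at an endpoint. So some plan at some $z>y$ has $F_n=\kappa_nz$.

By compactness there is a largest $z$ at which some plan gives this equality. Call it $z_n$, and call one such plan *critical*. The preceding paragraph shows that
$$\text{the default plan has }F_n\le\kappa_nz\text{ for all }z\ge z_n.\tag{12}$$
Since $F_n\le P_n\le\Delta+\kappa_{n-1}z$, inequality (3) holds for the new thresholds.

Acceptance decisions, beliefs and play at odds $0$ are as in the equilibrium of Theorem 1. The plan is retained after a sure rejection. After a rejection that raises the odds to $z_n$, the critical plan is adopted. In particular, the plan in force is the default one whenever $z\ge z_{n-1}$.

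The principal posts $s_H$ if $\kappa_nz<F_n$. Otherwise she posts $s_L$ if $j=n$ attains $F_n$, and a fee above $s_H$ if it does not. In this last case $F_{n-1}\le\kappa_{n-1}z$. For $z\ge z_{n-1}$ this is (12), and for $z<z_{n-1}$ it follows from
$$s_H+s_Lz+\kappa_{n-1}z>\kappa_nz.\tag{13}$$
So whenever $F_n\le\kappa_nz$, she eventually posts $s_L$ and $H$ earns at least $\Delta$. Her loss is $\min\{\kappa_nz,F_n\}$. With the default plan, these payoffs define $R_n$ and $J_n$.

She has no profitable deviation. Fees at most $s_L$ lose at least $F_n$. Higher fees that $H$ may accept lose at least $\kappa_nz$. Sure rejections lose at least $\min\{\kappa_nz,F_n\}$, by (12) and (13).

Immediately after the rejection of a fee $d$ raises the odds to $z_n$, she is indifferent between her rule and the fee $s_H$. She mixes the two so that $H$ earns $s_H-d$. This makes his randomization optimal, and (12) makes his sure rejections optimal. The result is a stationary equilibrium with $\zeta_n=z_{n-1}$. By (3), Step 4 applies with $c_0$. □

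### Proof of Theorem 4

Type 1 has the smallest variance, so his density has the highest peak. Hence there are $b>1$ and an interval $B$ around $a_1$ on which $f_{1,a_1}\ge b\,f_{i,a}$ for all $i>1$ and all $a$. Let $\eta=\min_i\int_Bf_{i,a_i}>0$. Define $\delta_0\in(1/2,1)$ by $\delta_0(1+\delta_0\eta)=1$.

Fix a regular equilibrium. Consider histories at which type 1 has probability $\mu>0$, and let $z=\mu/(1-\mu)$. By (R2), the lowest type in the support always has continuation payoff zero. So type 1 accepts exactly the fees $d\le s_1$ and exerts $a_1$.

All types in the support accept $s_1$, since otherwise the lowest rejecting type would earn zero. Thus the principal's value satisfies $V\ge s_1/(1-\delta)$. After the fee $s_1$, data in $B$ multiply $z$ by at least $b$. A fee that is surely rejected yields $\delta V<V$ by (R1), so it is never optimal.

Let $E$ be the set of histories that immediately follow the rejection of a fee $d>s_1$, where $d$ was posted at a history with $\mu>0$ and had positive probability of acceptance. There is no $h\in E$ with the following property:

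(∗) The principal posts $s_1$ at $h$, and posts it again after data in $B$.

Indeed, the lowest type $i$ who accepted $d$ earns at most $s_i-d<s_i-s_1$. Under (∗), rejecting would give him at least $\delta(1+\delta\eta)(s_i-s_1)\ge s_i-s_1$.

Suppose $E$ is nonempty, and let $\mu^*=\sup_E\mu$. We find a history in $E$ that satisfies (∗).

If $\mu^*=1$, note that a fee above $s_1$ yields at most $(\mu\delta s_1+(1-\mu)s_M)/(1-\delta)$. This is below $s_1/(1-\delta)$ for $\mu$ near $1$. So (∗) holds at any $h\in E$ with $\mu$ close enough to $1$.

If $\mu^*<1$, then at any history with $\mu>\mu^*$ every fee above $s_1$ is surely rejected, and so the principal posts $s_1$. Let $E_\varepsilon$ be the part of $E$ on which $\mu>(1-\varepsilon)\mu^*$, and let $W=\sup_{E_\varepsilon}V$. Choose $\varepsilon$ so small that $\varepsilon s_M/(1-\delta)<s_1$, and that $bz>\mu^*/(1-\mu^*)$ on $E_\varepsilon$.

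At $h\in E_\varepsilon$, consider a fee above $s_1$ that has positive probability of acceptance. That probability is below $\varepsilon$, and rejection leads back into $E_\varepsilon$. So the fee yields at most $\varepsilon s_M/(1-\delta)+\delta W$, which is less than $W$. Choose $h\in E_\varepsilon$ whose value exceeds this bound. The principal posts $s_1$ at $h$, and data in $B$ take $\mu$ above $\mu^*$. Thus (∗) holds.

In both cases we have a contradiction. So $E$ is empty, and the principal posts $s_1$ whenever $\mu>0$. This covers the whole equilibrium path, since Gaussian data never exclude a type.

For existence, let the principal always post the smallest surplus $s_j$ in the support of her belief. Types in the support accept exactly the fees $d\le s_j$ and work efficiently. Other types play best replies. An unexpected acceptance is attributed to the highest type in the support, and an unexpected rejection leaves the belief unchanged. A type $i$ in the support who accepts $d>s_j$ earns less than $s_i-s_j$. By rejecting he earns $\delta(s_i-s_j)/(1-\delta)\ge s_i-s_j$. Higher fees are therefore rejected, and the principal cannot improve on $s_j$. □
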